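\documentclass[11pt,letterpaper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,enumerate,hyperref}

\DeclareMathOperator{\Nor}{N}
\DeclareMathOperator{\Gam}{Gamma}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Uniqueness of the Shepp product}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Shepp observed in 1962 that $X_1X_2/\sqrt{X_1^2+X_2^2}$ is a centered normal variable whenever $X_1$ and $X_2$ are independent centered normal variables, whatever their variances. We prove a converse. Every Borel function of two variables with this property is a linear form or a rescaled Shepp product, up to null sets and permutations of its values at the four points $(\pm x_1,\pm x_2)$. In any number of variables, if the absolute value of such a function ignores the signs of the arguments, then it is the absolute value of a rescaled Shepp product of some of them. We also determine, for every $n$ and every $a>0$, all Borel functions that send $n$ independent gamma variables of shape $a$ and arbitrary rates to a gamma variable of shape $a$. Apart from multiples of a single variable, these exist only for $a=1/2$ and $a=1$, where they are the rescaled Shepp $1$- and $\infty$-products of Guo and Lim. No continuity, homogeneity, or associativity is assumed.
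\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

There are two classical ways to combine independent variables $X_i\sim\Nor(0,\sigma_i^2)$ of unknown variances into a normal variable. One is to add them. The other, found by Shepp \cite{Shepp} for $n=2$ and extended to all $n$ in \cite{Quine}, is the product
\begin{equation}\label{eq:shepp}
S_2(X_1,\dots,X_n)\coloneqq\frac{\sgn(X_1\cdots X_n)}{\sqrt{X_1^{-2}+\dots+X_n^{-2}}}\sim\Nor(0,\sigma^2),\qquad \frac1\sigma=\frac1{\sigma_1}+\dots+\frac1{\sigma_n}.
\end{equation}
Guo and Lim \cite{GuoLim} recently placed \eqref{eq:shepp} in a family of \emph{Shepp $p$-products}, given for positive arguments by
\[
S_p(x_1,\dots,x_n)=(x_1^{-p}+\dots+x_n^{-p})^{-1/p},\qquad S_\infty(x_1,\dots,x_n)=\min(x_1,\dots,x_n).
\]
Among other examples, $S_1$ preserves the scale family of $\chi_1^2$ and $S_\infty$ preserves the exponential family. Extending results for $p=2$ \cite{GalambosSimonelli,Novak}, they showed that, under regular variation assumptions, these products characterize distributions. In those results the operation is given and the distribution is unknown. They leave open whether the \emph{operation} is special, or merely one of many with the same effect.

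This is an instance of a problem posed by Basu and Khatri \cite{BasuKhatri}: find all measurable maps that carry one given family of distributions into another. For the family of all normal laws the answer consists of affine maps; see \cite{BasuKhatri} and the variations in \cite{Ghosh,Mase}. Letac \cite{Letac} solved the problem for one Cauchy variable. For smaller normal families, Nabeya and Kariya \cite{NabeyaKariya} and Parthasarathy \cite{Parthasarathy} treated Borel \emph{bijections} of $\R^n$, which turn out to be linear up to changes of sign. Bijections preserve likelihood ratios, a tool that is unavailable for maps from $\R^n$ to $\R$. Analytic and algebraic maps preserving normality were studied in \cite{LinnikEidlin,Eidlin}. When the variances are equal there are many nonlinear normal functions of normal variables, such as those built from Chebyshev polynomials by DasGupta and Shepp \cite{DasGuptaShepp}. We know of no earlier classification for the family in \eqref{eq:shepp}, even for smooth functions of two variables.

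We show that the Shepp products are forced by the families they preserve. The main findings are as follows.

\subsection*{Two normal variables}
Suppose that $g$ is Borel and that $g(X_1,X_2)$ is a nondegenerate centered normal variable for all $\sigma_1,\sigma_2>0$. Theorem~\ref{thm:two} states that $g$ is
\[
\alpha_1x_1+\alpha_2x_2\qquad\text{or}\qquad S_2(\alpha_1x_1,\alpha_2x_2),
\]
up to null sets and permutations of the four values $g(\pm x_1,\pm x_2)$. This ambiguity cannot be removed, since such permutations do not change the distribution of $g(X_1,X_2)$.

\subsection*{Products of $n$ normal variables}
For $n\ge3$ there are further examples, such as $S_2(x_1+x_2,x_3)$. They disappear if $g$ obeys the rule of signs. By Theorem~\ref{thm:product}, a continuous function that is odd in each variable and preserves normality in the above sense equals $S_2(\alpha_1x_1,\dots,\alpha_nx_n)$. The same theorem determines $|g|$ when $g$ is only Borel and $|g|$ is invariant under sign changes.

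\subsection*{Gamma families and their powers}
Theorem~\ref{thm:gamma} solves the corresponding problem for gamma variables of a common shape $a$, for all $n$ and $a$, with no symmetry assumption. Two or more such variables can be combined into another of the same shape only if $a=1/2$ or $a=1$, and then only by $S_1$ or $S_\infty$, respectively, after rescaling the arguments. Taking powers characterizes every Shepp $p$-product of positive variables.

\subsection*{Method}
The main difficulty is to obtain any regularity from a Borel function. An $L^2$ estimate for Laplace transforms first shows that the output variance is a homogeneous function of the input variances. Laplace's method then gives a Monge--Amp\`ere equation for the output variance. Its right-hand side counts sign patterns and so can take only finitely many values. For $n=2$ the count is $1$ or $2$, and these correspond to the sum and the Shepp product. The second step is similar in spirit to the classification of exact saddlepoint approximations \cite{Daniels,BlaesildJensen}, although we do not use those results.

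\section{Basic properties of preserving functions}\label{sec:basic}

We write $\R_+=(0,\infty)$ and $\HH=\{z\in\mathbb{C}:\re z>0\}$. The gamma distribution with shape $a$ and rate $\theta$ is denoted by $\Gam(a,\theta)$. For fixed $a>0$ and $\theta\in\R_+^n$, let $\PP_\theta$ be the law under which $T=(T_1,\dots,T_n)$ has independent coordinates $T_i\sim\Gam(a,\theta_i)$. The expressions $\epsilon x$, $x^2$, $\sqrt{t}$, and $1/s$ are taken coordinatewise.

\begin{definition}[Preserving functions]\label{def:pres}
A Borel function $g:\R^n\to\R$ \emph{preserves normality} if for every $s\in\R_+^n$ there is a $v(s)>0$ such that $g(X)\sim\Nor(0,v(s))$ when the $X_i\sim\Nor(0,s_i)$ are independent. A Borel function $G:\R_+^n\to\R_+$ \emph{preserves gamma shape $a$} if for every $\theta\in\R_+^n$ there is an $h(\theta)>0$ such that $G(T)\sim\Gam(a,h(\theta))$ under $\PP_\theta$. The $i$th variable is \emph{active} if $v$, respectively $h$, depends on its $i$th argument.
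\end{definition}

\begin{definition}[Sign equivalence]
Borel functions $g,\tilde g:\R^n\to\R$ are \emph{sign equivalent}, written $g\approx\tilde g$, if for almost every $x$ the lists $(g(\epsilon x))_\epsilon$ and $(\tilde g(\epsilon x))_\epsilon$, indexed by $\epsilon\in\{\pm1\}^n$, agree up to order.
\end{definition}

The next proposition rests on the completeness and analyticity of exponential families. It reduces our task to finding $v$ or $h$.

\begin{proposition}\label{prop:basic}
\leavevmode
\begin{enumerate}[\upshape (i)]
\item The variables $g(X)$ and $\tilde g(X)$ have the same law for all $s$ if and only if $g\approx\tilde g$. The variables $G(T)$ and $\tilde G(T)$ have the same law for all $\theta$ if and only if $G=\tilde G$ a.e.
\item A function that preserves gamma shape $a$ is a.e.\ equal to a function of its active variables.
\item In Definition~\ref{def:pres} it suffices to consider $s$, or $\theta$, in a set of positive Lebesgue measure.
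\end{enumerate}
\end{proposition}

\begin{proof}
(i) Up to an explicit factor, $\PP_\theta(G(T)\le r)$ is the Laplace transform of $(t_1\cdots t_n)^{a-1}\mathbb{I}_{\{G(t)\le r\}}$. Apply the uniqueness of Laplace transforms for each rational $r$. In the normal case, $T=X^2/2$ has law $\PP_{1/s}$ with $a=1/2$, and the signs of $X$ are uniform and independent of $T$. The same argument therefore applies to $\#\{\epsilon:g(\epsilon\sqrt{2t})\le r\}$. The converses are clear.

(ii) Multiplying an inactive variable by any $c>0$ changes none of the laws, so by (i) it changes $G$ only on a null set. Now use Fubini's theorem.

(iii) Let $\chi(\zeta)=\E_\theta e^{-\zeta G(T)}$ for $\zeta>0$. Then $G(T)$ is gamma with shape $a$ if and only if $\chi^{-1/a}$ is affine, that is, $a\chi\chi''=(a+1)(\chi')^2$. Both sides are real analytic in $\theta$, so this identity extends from a set of positive measure to $\R_+^n$. In the normal case, apply this argument to $g(X)^2/2$, and extend in the same way the identities $\E\psi(g(X))=0$ for bounded odd Borel $\psi$.
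\end{proof}

To treat the two settings together we allow finitely many values at each point. Let $G_1,\dots,G_L:\R_+^n\to\R_+$ be Borel and let $J$ be uniform on $\{1,\dots,L\}$ and independent of $T$. We call $(G_\ell)$ a \emph{preserving list} if
\[
Y\coloneqq G_J(T)\sim\Gam(a,h(\theta))\quad\text{under }\PP_\theta,\text{ for every }\theta\in\R_+^n,
\]
and we then put $v(s)=1/h(1/s)$. If $g$ preserves normality, the $2^n$ functions $g(\epsilon\sqrt{2t})^2/2$, modified on a null set, form a preserving list with $a=1/2$ and the same function $v$.

\begin{theorem}[Homogeneity]\label{thm:hom}
For any preserving list, $h$ and $v$ extend to holomorphic maps $\HH^n\to\HH$. On $\R_+^n$ both are nondecreasing in each variable, concave, and homogeneous of degree one.
\end{theorem}

In particular, at least one variable is active. The finiteness of $L$ matters: adding independent standard normal noise to $X_1$ would give $v(s)=s_1+1$. The proof is in Appendix~\ref{appx:basic}.

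\section{Characterizing the Shepp $2$-product}\label{sec:normal}

Both results of this section come from the following description of the largest value of $g$ over all sign patterns. It holds for every $n$ and is proved in Appendix~\ref{appx:normal}.

\begin{theorem}[Structure of normality-preserving functions]\label{thm:structure}
Let $g:\R^n\to\R$ preserve normality, with all variables active. There is an integer $K$, with $1\le K\le2^{n-1}$, such that for almost every $x$,
\[
\max_{\epsilon\in\{\pm1\}^n}g(\epsilon x)=\frac12\inf_{s\in\R_+^n}\Bigl(\sum_{i=1}^n\frac{x_i^2}{s_i}+v(s)\Bigr)
\]
and the maximum is attained by exactly $K$ sign patterns. Moreover,
\begin{enumerate}[\upshape (i)]
\item $K=1$ if and only if $g\approx\alpha_1x_1+\dots+\alpha_nx_n$ for some $\alpha\in\R_+^n$;
\item $K=2^{n-1}$ if and only if $g\approx S_2(\alpha_1x_1,\dots,\alpha_nx_n)$ for some $\alpha\in\R_+^n$.
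\end{enumerate}
\end{theorem}

For $n=2$ there is no integer between the two extremes.

\begin{theorem}[Converse of Shepp's theorem]\label{thm:two}
A Borel function $g:\R^2\to\R$ preserves normality if and only if one of the following holds:
\begin{enumerate}[\upshape (i)]
\item $g\approx\alpha_1x_1+\alpha_2x_2$ with $\alpha_1,\alpha_2\ge0$ not both zero;
\item $g\approx S_2(\alpha_1x_1,\alpha_2x_2)$ with $\alpha_1,\alpha_2>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Sufficiency follows from \eqref{eq:shepp} and Proposition~\ref{prop:basic}(i). If only the $i$th variable is active, then $v(s)=\alpha_i^2s_i$ for some $\alpha_i>0$ by Theorem~\ref{thm:hom}, so $g\approx\alpha_ix_i$. If both are active, Theorem~\ref{thm:structure} applies with $K\in\{1,2\}$.
\end{proof}

For general $n$, sign invariance of $|g|$ selects the upper extreme. We set $S_2=0$ on the coordinate hyperplanes.

\begin{theorem}[Uniqueness of the $n$-fold product]\label{thm:product}
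Let $g:\R^n\to\R$ preserve normality.
\begin{enumerate}[\upshape (i)]
\item If $|g(\epsilon x)|=|g(x)|$ for all $\epsilon$ and almost all $x$, then $|g(x)|=\bigl(\sum_ic_i/x_i^2\bigr)^{-1/2}$ a.e.\ for some $c_i\ge0$, not all zero.
\item If $g$ is continuous and odd in each variable, then $g(x)=S_2(\alpha_1x_1,\dots,\alpha_nx_n)$ for some nonzero $\alpha_1,\dots,\alpha_n$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The function $g(\sqrt{2t})^2/2$ preserves gamma shape $1/2$. By Proposition~\ref{prop:basic}(ii) we may regard $|g|$ as a function of the active variables, say $x_1,\dots,x_m$. Then $\sgn(x_1)|g|$ preserves normality on $\R^m$, has all variables active, and attains its maximum over sign patterns $2^{m-1}$ times. Apply Theorem~\ref{thm:structure}(ii).

(ii) By continuity, the formula in (i) holds at every point off the coordinate hyperplanes. Since $g$ vanishes on each of these hyperplanes, every $c_i$ is positive. The sign of $g$ is constant on $\R_+^n$, and oddness determines it elsewhere.
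\end{proof}

\section{Characterizing the Shepp $p$-products}\label{sec:gamma}

The chi-square and exponential families in \cite{GuoLim} have gamma shapes $1/2$ and $1$. One might expect a product for each other shape. The next theorem, proved in Appendix~\ref{appx:gamma}, shows that there is none.

\begin{theorem}[Functions preserving a gamma family]\label{thm:gamma}
Let $n\ge1$ and $a>0$. A Borel function $G:\R_+^n\to\R_+$ preserves gamma shape $a$ if and only if, after relabeling the variables, one of the following holds a.e., with $m\le n$ and positive constants $\alpha_i$:
\begin{enumerate}[\upshape (i)]
\item $G(t)=\alpha_1t_1$;
\item $a=1/2$ and $G(t)=S_1(\alpha_1t_1,\dots,\alpha_mt_m)$;
\item $a=1$ and $G(t)=S_\infty(\alpha_1t_1,\dots,\alpha_mt_m)$.
\end{enumerate}
\end{theorem}

For $p\ne0$, let $\mathcal{F}_{a,p}$ be the scale family consisting of the laws of $T_1^{1/p}$ with $T_1\sim\Gam(a,\theta)$, $\theta>0$. A Borel function $f:\R_+^n\to\R_+$ sends all independent variables with laws in $\mathcal{F}_{a,p}$ into $\mathcal{F}_{a,p}$ exactly when $f(t_1^{1/p},\dots,t_n^{1/p})^p$ preserves gamma shape $a$. This gives the following converse to the closure properties of these families in \cite[Section~3]{GuoLim}.

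\begin{corollary}
Up to null sets and relabeling, the Borel functions that preserve $\mathcal{F}_{a,p}$ and have $m\ge2$ active variables are exactly those in Table~\ref{tab:main}.
\end{corollary}

\begin{table}[ht]
\centering
\begin{tabular}{c|c|l|l}
$a$ & $p$ & examples of the family & preserving functions\\\hline
$1/2$ & $p>0$ & $\chi_1^2$ $(p=1)$, folded normal $(p=2)$ & $S_p(\alpha_1x_1,\dots,\alpha_mx_m)$\\
$1/2$ & $p<0$ & L\'evy $(p=-1)$ & $\bigl(\sum_i(\alpha_ix_i)^{|p|}\bigr)^{1/|p|}$\\
$1$ & $p>0$ & exponential, Weibull & $S_\infty(\alpha_1x_1,\dots,\alpha_mx_m)$\\
$1$ & $p<0$ & Fr\'echet & $\max_i\alpha_ix_i$\\
other & $p\ne0$ & $\chi_d^2$ with $d\ge3$ & none
\end{tabular}
\bigskip
\caption{Functions preserving $\mathcal{F}_{a,p}$. The constants $\alpha_i$ are positive.}
\label{tab:main}
\end{table}

\section{Discussion}

We have classified the normality-preserving functions of two variables, those of $n$ variables with sign-invariant absolute value, and all functions preserving a gamma shape. The Cauchy family, which $S_1$ also preserves, has no such short list. Already in one variable, it is preserved by an infinite-dimensional class of functions \cite{Letac}.

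For $n\ge3$ we have not classified the normality-preserving functions with $1<K<2^{n-1}$. Examples arise from formulas built from weighted sums and Shepp $2$-products in which each variable occurs once. It is natural to ask whether every normality-preserving function is sign equivalent to such a formula. Our proofs also use that the output is centered; we do not treat normal outputs whose mean varies with the input variances.

\appendix

\section{Preliminary results}

We write $\hat\mu(\theta)=\int e^{-\theta\cdot t}\mu(dt)$ for the Laplace transform of a measure on $[0,\infty)^n$, and use the same notation for functions. We need three standard facts.

The first is the \emph{continuity theorem}. If the Laplace transforms of positive measures converge on $\R_+^n$ to a finite function, then the measures converge vaguely to a measure whose transform is that function. See \cite[Section~XIII.1]{Feller}; the proof is the same in every dimension.

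The second is \emph{Plancherel's identity}. If $\theta\in\R_+^n$ and $ue^{-\theta\cdot t}\in L^1\cap L^2$, then
\begin{equation}\label{eq:planch}
\|u\|_\theta^2\coloneqq\int_{\R_+^n}|u(t)|^2e^{-2\theta\cdot t}\,dt=(2\pi)^{-n}\int_{\R^n}|\hat u(\theta+\ii\tau)|^2\,d\tau.
\end{equation}

The third is \emph{Nevanlinna's representation} \cite[Chapter~II]{Donoghue}. Let $F$ be holomorphic with $\im F\ge0$ on the upper half-plane, and suppose it extends holomorphically, with real values, across $\R\setminus[-\rho,\rho]$. Then $F(z)=b_1z+b_0+\int(\lambda-z)^{-1}\nu(d\lambda)$ for real $b_0,b_1$ and a finite positive measure $\nu$ on $[-\rho,\rho]$. We use it in the following form.

\begin{lemma}\label{lem:pick}
Let $f:\HH^n\to\HH$ be holomorphic, and real and homogeneous of degree one on $\R_+^n$. Let $\theta\in\R_+^n$, $\tau\in\R^n$, and $\rho=\max_i|\tau_i|/\theta_i$. Put $Q=-\frac12\tau^{\mathsf T}\nabla^2f(\theta)\tau$ and $\Delta=\re f(\theta+\ii\tau)-f(\theta)$. Then $Q\ge0$, so $f$ is concave, and
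\begin{equation}\label{eq:pick}
\Delta\ge\frac{Q}{1+\rho^2},\qquad|\im f(\theta+\ii\tau)|\le|\nabla f(\theta)\cdot\tau|+\rho\Delta.
\end{equation}
\end{lemma}

\begin{proof}
By the identity theorem, $f(\zeta\eta)=\zeta f(\eta)$ whenever $\zeta\in\mathbb{C}$ and $\eta,\zeta\eta\in\HH^n$. The function $F(z)=\ii f(-\ii(\tau+z\theta))$ maps the upper half-plane to itself, and for $|z|>\rho$,
\[
F(z)=zf(\theta+\tau/z)=zf(\theta)+\nabla f(\theta)\cdot\tau-Q/z+O(z^{-2}).
\]
The middle expression extends $F$ across $\R\setminus[-\rho,\rho]$ with real values. So the representation applies, and $\nu$ has total mass $Q$. Evaluating at $z=\ii$, dividing by $\ii$, and conjugating gives
\[
f(\theta+\ii\tau)=f(\theta)+\ii\nabla f(\theta)\cdot\tau+\int_{-\rho}^{\rho}\frac{1+\ii\lambda}{1+\lambda^2}\,\nu(d\lambda),
\]
which implies \eqref{eq:pick}.
\end{proof}

\section{Main proofs}

We write $[t]^b=t_1^b\cdots t_n^b$, with principal branches on $\HH$. Positive constants $c,C$ may depend on the given functions and on the real point $\theta$.

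\subsection{Proofs in Section~\ref{sec:basic}}\label{appx:basic}

Fix a preserving list with $m$ active variables, and put
\[
V(\theta)=1/h(\theta),\qquad w(\theta)=[\theta]^{-a}h(\theta)^a.
\]
For a bounded Borel function $\phi$ with compact support in $\R_+$, define
\[
u_\phi(t)=\Gamma(a)^{1-n}[t]^{a-1}\frac1L\sum_{\ell=1}^LG_\ell(t)^{1-a}\phi(G_\ell(t)).
\]
Computing $\E_\theta\bigl(Y^{1-a}\phi(Y)\bigr)$ from the law of $T$ and from the law of $Y$ gives
\begin{equation}\label{eq:master}
\hat u_\phi(\theta)=w(\theta)\,\hat\phi(h(\theta)).
\end{equation}

\begin{lemma}\label{lem:cond}
\leavevmode
\begin{enumerate}[\upshape (i)]
\item The function $h$ extends to a holomorphic map $\HH^n\to\HH$, and \eqref{eq:master} holds on $\HH^n$.
\item For each $y\ge0$ there is a positive measure $\mu_y$ on $[0,\infty)^n$ with $\hat\mu_y=we^{-yh}$. Under $\PP_\theta$, a conditional law of $T$ given $Y=y$ is $e^{-\theta\cdot t}\mu_y(dt)/\hat\mu_y(\theta)$.
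\item The function $h$ is nondecreasing and concave, and $\re h(\theta+\ii\tau)\ge h(\theta)$ for $\theta\in\R_+^n$, $\tau\in\R^n$.
\item The open set $U=\{\theta\in\R_+^n:\partial_ih(\theta)>0\text{ for all active }i\}$ has null complement in $\R_+^n$. For $\theta\in U$ and $b\in\R$, we have $\E_\theta([T]^b\mid Y=y)\ge cy^{mb}$ for all large $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $\theta\in\HH^n$, the gamma densities define a complex measure $\PP_\theta$ whose total variation measure is a multiple of $\PP_{\re\theta}$. Hence $V(\theta)=\E_\theta Y/a$ and $\chi(\zeta)=\E_\theta e^{-\zeta Y}$, $\re\zeta\ge0$, extend holomorphically to $\theta\in\HH^n$, and $\chi$ is bounded in $\zeta$ for each $\theta$. The identity $(1+\zeta V)\chi'=-aV\chi$ holds for real $\theta$ and therefore on $\HH^n$. If $\re V(\theta)<0$, solving this differential equation along a segment gives $\chi(-r/V)=(1-r)^{-a}$ for $0\le r<1$, contradicting boundedness. So $\re V\ge0$, and $\re V>0$ by the minimum principle. Thus $h=1/V$ maps $\HH^n$ to $\HH$. Both sides of \eqref{eq:master} are holomorphic, so it extends.

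(ii) In \eqref{eq:master}, let $\phi$ run through probability densities concentrating at $y$. The continuity theorem yields $\mu_y$, and shows that it depends vaguely continuously on $y$. Comparing transforms gives $u_\phi(t)\,dt=\int\phi(y)\mu_y(dt)\,dy$. Hence $(T,Y)$ has joint law proportional to $e^{-\theta\cdot t}\mu_y(dt)\,y^{a-1}dy$.

(iii) The conditional law in (ii) has mean and covariance
\begin{equation}\label{eq:moments}
y\nabla h-\nabla\log w\qquad\text{and}\qquad-y\nabla^2h+\nabla^2\log w.
\end{equation}
Letting $y\to\infty$ shows that $\nabla h\ge0$ and $\nabla^2h\preceq0$. The last claim follows by letting $y\to\infty$ in $|\hat\mu_y(\theta+\ii\tau)|\le\hat\mu_y(\theta)$, since $w$ has no zeros.

(iv) For active $i$, the function $\partial_ih$ is nonnegative, analytic, and not identically zero, so its zero set is null. Let $\theta\in U$ and condition on $Y=y$. By \eqref{eq:moments} and Chebyshev's inequality, $T_i/y\to\partial_ih(\theta)>0$ in probability for active $i$. The transform $\hat\mu_y$ factors, so the inactive $T_i$ keep their gamma laws and are independent of the active ones. Thus $[T]^b\ge cy^{mb}$ with conditional probability bounded away from zero.
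\end{proof}

For $y\ge0$, let $\phi_y$ be the indicator function of $[y+1,y+2]$, so that
\[
\hat\phi_y(z)=e^{-yz}\hat\phi_0(z),\qquad\hat\phi_0(z)=(e^{-z}-e^{-2z})/z.
\]

\begin{proof}[Proof of Theorem~\ref{thm:hom}]
Let $f_y(t)=t_1\cdots t_n\,u_{\phi_y}(t)$. Each $f_y$ is bounded by a multiple of $[t]^a$, so \eqref{eq:planch} applies to it. By \eqref{eq:master},
\[
\hat f_y=(-1)^n\partial_1\cdots\partial_n\bigl(w\,\hat\phi_0(h)\,e^{-yh}\bigr).
\]
Therefore $e^{yh}\hat f_y$ is a polynomial in $y$ of degree at most $n$. If $p_0,\dots,p_n$ are the Lagrange polynomials for the nodes $0,\dots,n$, then
\[
\hat f_y=\sum_{j=0}^np_j(y)\,e^{-(y-j)h}\hat f_j\qquad\text{on }\HH^n.
\]
For $y\ge n$, Lemma~\ref{lem:cond}(iii) gives $|e^{-(y-j)h(\theta+\ii\tau)}|\le e^{-(y-j)h(\theta)}$. By \eqref{eq:planch},
\[
\|f_y\|_\theta^2\le Cy^{2n}e^{-2yh(\theta)}.
\]

For a lower bound we use $(\sum_\ell b_\ell)^2\ge\sum_\ell b_\ell^2$ for nonnegative $b_\ell$, which loses only a factor $L$. If $2\theta\in U$ and $y$ is large, Lemma~\ref{lem:cond}(iv) gives
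\[
\|f_y\|_\theta^2\ge c\,\E_{2\theta}\bigl([T]^{a+1}Y^{2-2a}\phi_y(Y)\bigr)\ge cy^{m(a+1)+1-a}e^{-yh(2\theta)}.
\]
Comparing the two bounds, we get $h(2\theta)\ge2h(\theta)$ on a dense set, and so on all of $\R_+^n$. Since $h$ is positive and concave, $r\mapsto h(r\theta)/r$ is nonincreasing on $\R_+$. It does not decrease when $r$ is doubled, so it is constant. Thus $h$ is homogeneous of degree one.

It follows that $v(s)=1/h(1/s)$ is a holomorphic map $\HH^n\to\HH$ that is nondecreasing and homogeneous of degree one on $\R_+^n$. It is concave by Lemma~\ref{lem:pick}.
\end{proof}

We record two consequences. The set $U$ is a cone. Also, by homogeneity and monotonicity, the limit
\begin{equation}\label{eq:gammai}
\gamma_i\coloneqq\lim_{\theta_i\to\infty}\frac{h(\theta)}{\theta_i}=\inf\{h(\eta):\eta\in\R_+^n,\ \eta_i=1\}
\end{equation}
does not depend on the other coordinates of $\theta$.

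\subsection{Proofs in Section~\ref{sec:normal}}\label{appx:normal}

We begin with a lemma valid for every shape $a$. Consider a preserving list with all variables active. For $x,\theta\in\R_+^n$ put $g_\ell(x)=\sqrt{2G_\ell(x^2/2)}$ and
\[
M(x)=\frac12\inf_{\eta\in\R_+^n}\bigl(\eta\cdot x^2+V(\eta)\bigr),\qquad
\Psi_\theta(x)=\frac12\bigl(\theta\cdot x^2+V(\theta)\bigr)-M(x)\ge0.
\]
For $\theta\in U$ put $\xi(\theta)=\sqrt{-\nabla V(\theta)}\in\R_+^n$. Note that $V$ is convex, being the reciprocal of a positive concave function.

\begin{lemma}\label{lem:env}
The function $M$ is positive and concave, hence continuous, and $g_\ell\le M$ a.e. For $\theta\in U$ and $\xi=\xi(\theta)$,
\begin{equation}\label{eq:dom}
\Psi_\theta(x)\ge\frac12\sum_{i=1}^n\theta_i(x_i-\xi_i)^2.
\end{equation}
Moreover, $(n-1)(a-\frac12)\ge0$.
\end{lemma}

\begin{proof}
The substitution $\eta_i=1/(x_ir_i)$ gives
\[
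2M(x)=\inf_{r\in\R_+^n}\Bigl(\sum_ix_i/r_i+v(x_1r_1,\dots,x_nr_n)\Bigr).
\]
This is an infimum of concave functions of $x$, so $M$ is concave. The convex function $\eta\mapsto\eta\cdot\xi^2+V(\eta)$ is stationary at $\theta$, so $\Psi_\theta$ attains its minimum $0$ at $\xi$. Since $\Psi_\theta(x)-\frac12\theta\cdot x^2$ is convex, \eqref{eq:dom} follows.

Under $\PP_{k\theta}$ we have $Y\sim\Gam(a,kh(\theta))$ by homogeneity. Completing the square,
\[
e^{-kV(\theta)/2}\,\E_{k\theta}e^{k\sqrt{2Y}}=Ck^a\int_0^\infty r^{2a-1}e^{-kh(\theta)(r-V(\theta))^2/2}\,dr\asymp k^{a-1/2}
\]
as $k\to\infty$. Expressed through the law of $\sqrt{2T}$, this reads
\begin{equation}\label{eq:lap}
k^{na}\sum_{\ell=1}^L\int_{\R_+^n}[x]^{2a-1}e^{k(g_\ell-M-\Psi_\theta)}\,dx\asymp k^{a-1/2}.
\end{equation}
The left side would grow exponentially unless $g_\ell\le M+\Psi_\theta$ a.e. Taking the infimum over a countable dense set of $\theta$ gives $g_\ell\le M$ a.e. So $M>0$ a.e., and everywhere by concavity. Finally, by \eqref{eq:dom} the left side of \eqref{eq:lap} is $O(k^{na-n/2})$. Hence $a-\frac12\le n(a-\frac12)$.
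\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
We use the preserving list attached to $g$, with $a=1/2$ and $\theta=1/s$. By Lemma~\ref{lem:env}, $|g(\epsilon x)|\le M(x)$ for almost every $x\in\R_+^n$. For such $x$,
\[
K_k(x)\coloneqq\sum_\epsilon e^{k(g(\epsilon x)-M(x))}\ \downarrow\ K_\infty(x)\coloneqq\#\{\epsilon:g(\epsilon x)=M(x)\}\qquad\text{as }k\to\infty.
\]
We must show that $K_\infty$ is a.e.\ equal to a positive constant.

\smallskip
\emph{Step 1: a Monge--Amp\`ere equation.}
Fix $\theta\in U$, let $\xi=\xi(\theta)$ and $H=\nabla^2V(\theta)$, and define a symmetric matrix $B=B(\theta)$ by
\begin{equation}\label{eq:B}
B_{ij}=\frac{\sqrt{\theta_i\theta_j}}{2\xi_i\xi_j}H_{ij}=\delta_{ij}+\frac{(s_is_j)^{3/2}}{2\xi_i\xi_j}\,\partial_i\partial_jv(s).
\end{equation}
The second expression is the chain rule for $V(\theta)=v(1/\theta)$. As $V$ is convex and $v$ is concave, $0\preceq B\preceq I$.

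When the input variances are $s_i/k$, the output variance is $V(\theta)/k$, so $\E e^{kg(X)}=e^{kV(\theta)/2}$. Splitting this expectation over the $2^n$ orthants gives the exact identity
\begin{equation}\label{eq:exact}
\int_{\R_+^n}K_k\,d\pi_k=1,\qquad\text{where }\pi_k(dx)=\Bigl(\frac{k}{2\pi}\Bigr)^{n/2}[\theta]^{1/2}e^{-k\Psi_\theta(x)}\,dx.
\end{equation}
We claim that the total mass of $\pi_k$ tends to $\sqrt{\det B}$. Put $x=\xi+z/\sqrt k$ and $b_k=\sqrt k(x^2-\xi^2)$, so that $b_k\to b\coloneqq2\diag(\xi)z$. Writing $\eta=\theta-\zeta/\sqrt k$ in the definition of $M$, we obtain
\[
2k\Psi_\theta(x)=\sup_\zeta\bigl(\zeta\cdot b_k-q_k(\zeta)\bigr),\qquad
q_k(\zeta)=k\Bigl(V\bigl(\theta-\zeta/\sqrt k\bigr)-V(\theta)+\nabla V(\theta)\cdot\zeta/\sqrt k\Bigr).
\]
The functions $q_k$ are convex, their domains increase to $\R^n$, and they converge locally uniformly to $\frac12\zeta^{\mathsf T}H\zeta$. If $H$ is invertible, convexity keeps the maximizers bounded, and so $k\Psi_\theta(x)\to\frac14b^{\mathsf T}H^{-1}b$. If $H$ is singular, taking large $\zeta$ in its kernel shows that $k\Psi_\theta(x)\to\infty$ for almost every $z$. By \eqref{eq:dom},
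\begin{equation}\label{eq:gaussdom}
e^{-k\Psi_\theta(\xi+z/\sqrt k)}\le e^{-\theta\cdot z^2/2}.
\end{equation}
In both cases, dominated convergence shows that the mass of $\pi_k$ tends to
\[
(2\pi)^{-n/2}[\theta]^{1/2}\,\frac{\pi^{n/2}\sqrt{\det H}}{\xi_1\cdots\xi_n}=\sqrt{\det B},
\]
as claimed.

Since $K_k\le2^n$ a.e., \eqref{eq:exact} forces $\det B>0$ at every point of $U$. Hence $\theta\mapsto\xi(\theta)$ is a local diffeomorphism on $U$, and images and preimages of null sets are null. For almost every $\theta\in U$, therefore, $\xi$ is a Lebesgue point of $K_\infty$ and of every $K_l$, $l\in\mathbb{N}$, and $K_l(\xi)\to K_\infty(\xi)$. These functions are essentially bounded, so for such $\theta$ the bound \eqref{eq:gaussdom} gives
\[
\lim_{k\to\infty}\int K_l\,d\pi_k=K_l(\xi)\sqrt{\det B},\qquad l\in\mathbb{N}\cup\{\infty\}.
\]
Using $K_\infty\le K_k\le K_l$ for $k\ge l$ in \eqref{eq:exact}, and then letting $l\to\infty$, we conclude that
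\[
K_\infty(\xi(\theta))^2\det B(\theta)=1\qquad\text{for almost every }\theta\in U.
\]
The function $K_\infty\circ\xi$ takes some positive integer value $K$ on a set of positive measure. On that set,
\begin{equation}\label{eq:MA}
K^2\det\nabla^2V=\prod_{i=1}^n\frac{-2\,\partial_iV}{\theta_i}.
\end{equation}
Both sides are real analytic, so \eqref{eq:MA} holds on $\R_+^n$. Thus $\det B=K^{-2}$ throughout $U$, and $K_\infty=K$ a.e.\ on $\xi(U)$.

\smallskip
\emph{Step 2: almost every $x\in\R_+^n$ lies in $\xi(U)$.}
The eigenvalues of $B$ lie in $[0,1]$ and have product $K^{-2}$, so $B\succeq K^{-2}I$. Choose $\kappa\in(0,1)$ with $1-\kappa\le2K^{-2}$. Then
\[
\nabla^2V+(1-\kappa)\diag(\partial_iV/\theta_i)\succeq0
\]
on $U$, and on $\R_+^n$ by continuity. This says that $V$ is a convex function of $(\theta_1^\kappa,\dots,\theta_n^\kappa)$.

Extend $V$ to $[0,\infty)^n$ by $V(\theta)=\sup\{V(\eta):\eta_i>\theta_i\text{ for all }i\}$. The extension is lower semicontinuous, keeps the monotonicity, homogeneity, and convexity properties of $V$, and has $V(0)=\infty$. Given $x\in\R_+^n$, the function $\theta\cdot x^2+V(\theta)$ thus attains a finite minimum at some $\theta^0\ne0$. If $\theta^0\in\R_+^n$, then $x^2=-\nabla V(\theta^0)$, so $\theta^0\in U$ and $x=\xi(\theta^0)$.

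Otherwise, after relabeling, $\theta^0=(\eta^0,0)$ with $\eta^0\in\R_+^d$ and $1\le d<n$. We show that the corresponding points $x$ lie in a null set. Let $\one=(1,\dots,1)\in\R^{n-d}$. The function $\psi(r)=V(\eta^0,r^{1/\kappa}\one)$ is convex and nonincreasing on $[0,\infty)$. Minimality gives $\psi(r)\ge\psi(0)-|x|^2r^{1/\kappa}$, so its right derivative at $0$ vanishes, and $\psi$ is constant. By monotonicity, $V(\eta^0,\cdot)$ is constant. Hence $\eta^0$ belongs to
\[
Z=\{\eta\in\R_+^d:(\eta,\eta')\notin U\text{ for all }\eta'\in\R_+^{n-d}\},
\]
which is null because $U$ has null complement.

The function $\eta\mapsto V(\eta,0)$ is finite on $\R_+^d$ by homogeneity and monotonicity. It is the limit of $V(\eta,r\one)$ as $r\downarrow0$, so it is convex in $\eta$ and concave in $1/\eta$. It is therefore touched at each point by smooth functions from below and from above, and so is differentiable. Since $V(\cdot,0)\ge V(\cdot,\one)$ with equality at $\eta^0$, the two gradients agree there. Minimality now gives
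\[
(x_1^2,\dots,x_d^2)=-\nabla_\eta V(\eta^0,\one).
\]
So $(x_1^2,\dots,x_d^2)$ lies in the image of $Z$ under a smooth map $\R_+^d\to\R^d$, and this image is null.

We have proved that $K_\infty=K\ge1$ a.e. By Proposition~\ref{prop:basic}(i), $g\approx-g$, so the value $-M(x)$ is also taken $K$ times. Since $M>0$, we get $2K\le2^n$.

\smallskip
\emph{Step 3: the two extreme values.}
The functions displayed in (i) and (ii) clearly have $K=1$ and $K=2^{n-1}$, and sign equivalence preserves $K$.

If $K=1$, then $\det B=1$ and $0\preceq B\preceq I$, so $B=I$. By \eqref{eq:B}, $\nabla^2v$ vanishes identically. Hence $v(s)=\sum_i\alpha_i^2s_i$ with all $\alpha_i>0$, and $g\approx\sum_i\alpha_ix_i$ by Proposition~\ref{prop:basic}(i).

If $K=2^{n-1}$, then $|g(\epsilon x)|=M(x)$ a.e.\ for every $\epsilon$. All functions in the list are then a.e.\ equal to one positive continuous function on $\R_+^n$. Let $\phi=\delta^{-1}\mathbb{I}_{[\delta,2\delta]}$. As $\delta\downarrow0$, the measures $u_\phi(t)\,dt$ converge vaguely to $\mu_0$, and they eventually vanish on each compact subset of $\R_+^n$. So $\mu_0$ is carried by the faces $\{t_i=0\}$. By \eqref{eq:gammai}, its restriction to the $i$th face has transform
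\[
\lim_{\theta_i\to\infty}w(\theta)=\sqrt{\gamma_i}\,\prod_{j\ne i}\theta_j^{-1/2}.
\]
This restriction has a density on the face, so intersections of distinct faces carry no mass. Summing over the faces therefore recovers $\hat\mu_0=w$, that is,
\[
\sqrt{h(\theta)}=\sum_{i=1}^n\sqrt{\gamma_i\theta_i}.
\]
Every $\gamma_i$ is positive because every variable is active. Comparing with \eqref{eq:shepp} and using Proposition~\ref{prop:basic}(i), we obtain $g\approx S_2(x_1/\sqrt{\gamma_1},\dots,x_n/\sqrt{\gamma_n})$.
\end{proof}

\subsection{Proofs in Section~\ref{sec:gamma}}\label{appx:gamma}

\begin{proof}[Proof of Theorem~\ref{thm:gamma}]
Sufficiency is elementary in cases (i) and (iii), and follows by squaring \eqref{eq:shepp} in case (ii). For necessity, Proposition~\ref{prop:basic}(ii) lets us assume that all variables are active. If $n=1$, then $h$ is linear by Theorem~\ref{thm:hom}, and Proposition~\ref{prop:basic}(i) gives case (i). So let $n\ge2$. Lemma~\ref{lem:env} excludes $a<1/2$. If $a=1/2$, Theorem~\ref{thm:product}(i) applied to $\sgn(x_1)\sqrt{2G(x^2/2)}$ gives case (ii).

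From now on $a>1/2$. Fix $\theta\in U$ and write $u_y=u_{\phi_y}$. This function is bounded by a multiple of $[t]^{a-1}$, so $\|u_y\|_\theta<\infty$. Since $L=1$, Lemma~\ref{lem:cond}(iv) gives, for large $y$,
\begin{equation}\label{eq:lower}
\|u_y\|_\theta^2=C\,\E_{2\theta}\bigl([T]^{a-1}Y^{2-2a}\phi_y(Y)\bigr)\ge cy^{(n-1)(a-1)}e^{-2yh(\theta)}.
\end{equation}
The equality here holds for all $y\ge0$. Again because $L=1$, replacing $\phi_y(r)$ by $\phi_y(r)e^{\ii\omega r}$ does not change $|u_y|$. By \eqref{eq:planch} and \eqref{eq:master}, for every $\omega\in\R$ and $y\ge0$,
\begin{equation}\label{eq:mod}
\|u_y\|_\theta^2=(2\pi)^{-n}\int_{\R^n}|w|^2\,|\hat\phi_0(h-\ii\omega)|^2\,e^{-2y\re h}\,d\tau.
\end{equation}
In integrals over $\tau$, the functions $w$ and $h$ are evaluated at $\theta+\ii\tau$. In particular, by Lemma~\ref{lem:cond}(iii),
\begin{equation}\label{eq:upper}
\|u_y\|_\theta^2\le e^{-2yh(\theta)}\|u_0\|_\theta^2.
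\end{equation}

\smallskip
\emph{The case $a\ge1$.}
If $a>1$, then \eqref{eq:lower} contradicts \eqref{eq:upper}. If $a=1$, then $\|u_y\|_\theta^2=C\,\PP_{2\theta}(y+1\le Y\le y+2)$, so equality holds in \eqref{eq:upper}. Since $\hat\phi_0$ has no zeros in $\HH$, \eqref{eq:mod} forces $\re h(\theta+\ii\tau)=h(\theta)$ for all $\tau$. Lemma~\ref{lem:pick} then gives $\nabla^2h(\theta)=0$. As $\theta\in U$ was arbitrary, $h(\theta)=\sum_i\gamma_i\theta_i$. Proposition~\ref{prop:basic}(i) yields $G(t)=\min_it_i/\gamma_i$ a.e., which is case (iii).

\smallskip
\emph{The case $1/2<a<1$: $h$ is affine in some variable.}
Suppose that $\partial_i^2h(\theta)<0$ for every $i$. For $\delta\in(0,1)$ let
\[
D=\{\tau\in\R^n:\re h(\theta+\ii\tau)<h(\theta)+\delta\}.
\]
By the first inequality in \eqref{eq:pick}, $\re h(\theta+\ii\tau)-h(\theta)$ is bounded below by a positive constant when $|\tau|\ge1$ and $\tau/|\tau|$ is close to a coordinate axis. We may therefore fix $\delta$ so small that every $\tau\in D$ with $|\tau|\ge1$ has at least two coordinates of modulus at least $\delta|\tau|$. By the second inequality in \eqref{eq:pick}, $|\im h(\theta+\ii\tau)|\le C|\tau|$ on $D$.

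Put $I(\omega)=\int_D|w|^2|\hat\phi_0(h-\ii\omega)|^2\,d\tau$. On $D$ we have
\[
|w|^2\le C(1+|\im h|)^{2a}\prod_i(1+|\tau_i|)^{-2a},\qquad|\hat\phi_0(h-\ii\omega)|\le\frac{C}{1+|\im h-\omega|}.
\]
For real $r$, splitting the range of integration at $|r|/2$ shows that
\[
\int_1^\infty\frac{d\omega}{\omega(1+|r-\omega|)^2}\le\frac{C}{1+|r|}.
\]
Consequently
\[
\int_1^\infty I(\omega)\,\frac{d\omega}{\omega}\le C\int_D(1+|\tau|)^{2a-1}\prod_i(1+|\tau_i|)^{-2a}\,d\tau\le C\int_{\R^n}\prod_i(1+|\tau_i|)^{-a-1/2}\,d\tau<\infty.
\]
In the second inequality we shared the factor $(1+|\tau|)^{2a-1}$ equally between two large coordinates. It follows that $I(\omega)\to0$ along some sequence. Splitting \eqref{eq:mod} over $D$ and its complement gives
\[
\|u_y\|_\theta^2\le I(\omega)+e^{-2y(h(\theta)+\delta)}\|u_0\|_\theta^2.
\]
Passing to the limit along that sequence, we contradict \eqref{eq:lower} for large $y$.

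Thus $\prod_i\partial_i^2h$ vanishes on $U$. By analyticity one factor, say the first, vanishes identically. Write $\theta=(\theta_1,\theta')$. By \eqref{eq:gammai}, $h(\theta)=\gamma_1\theta_1+h_1(\theta')$. The first variable is active, so $\gamma_1>0$, and after rescaling $t_1$ we may take $\gamma_1=1$. The function $h_1$ is nonnegative, concave, and not identically zero, so it is positive.

\smallskip
\emph{The case $1/2<a<1$: conclusion.}
We now have
\[
\hat\mu_y(\theta)=(1+h_1/\theta_1)^a\,e^{-y\theta_1}[\theta']^{-a}e^{-yh_1}.
\]
Multiply by $e^{y\theta_1}$ and let $\theta_1\to\infty$. This shows that $\mu_y$ is carried by $\{t_1\ge y\}$, and that its restriction to $\{t_1=y\}$ has transform $e^{-y\theta_1}[\theta']^{-a}e^{-yh_1}$. Its restriction $\mu_y^+$ to $\{t_1>y\}$ is therefore nonzero, with
\begin{equation}\label{eq:plus}
\hat\mu_y^+(\theta)=\bigl((1+h_1/\theta_1)^a-1\bigr)e^{-y\theta_1}[\theta']^{-a}e^{-yh_1}.
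\end{equation}
Multiply \eqref{eq:plus} by $\theta_1e^{y\theta_1}/a$ and let $\theta_1\to\infty$. The continuity theorem gives positive measures $\lambda_y$ on $[0,\infty)^{n-1}$, vaguely continuous in $y$, with $\hat\lambda_y=[\theta']^{-a}h_1e^{-yh_1}$. The measure $\int_0^\infty\lambda_y\,dy$ has transform $[\theta']^{-a}$, so it is absolutely continuous. Hence each Lebesgue null set is $\lambda_y$-null for almost every $y$.

For $0<a<1$ and $z>0$ we have the classical formula
\[
(1+z)^a-1=\int_0^1\frac{z}{1+rz}\,\beta(r)\,dr,\qquad\beta(r)=\frac{\sin\pi a}{\pi}\,r^{-a}(1-r)^a,
\]
which can be checked by comparing Taylor coefficients at $0$ and continuing analytically. Take $z=h_1/\theta_1$, so that $z/(1+rz)=\int_0^\infty h_1e^{-q(\theta_1+rh_1)}\,dq$. Substituting into \eqref{eq:plus} and comparing transforms, we find
\[
\mu_y^+=\int_0^\infty\delta_{y+q}\otimes\Bigl(\int_0^1\lambda_{y+rq}\,\beta(r)\,dr\Bigr)\,dq,
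\]
where $\delta_{y+q}$ is a point mass in the variable $t_1$. For every $q>0$ the inner measure is absolutely continuous on $\R^{n-1}$. By Fubini's theorem, $\mu_y^+$ is absolutely continuous on $\R^n$.

On the other hand, Lemma~\ref{lem:cond}(ii) shows that for almost every $y$ the measure $\mu_y$ is carried by the level set $\{G=y\}$. This set is Lebesgue null, because $G(T)$ has no atoms. Since $\mu_y^+\ne0$, this is a contradiction. So there is no preserving function with two or more active variables when $1/2<a<1$.
\end{proof}

\end{document}
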